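\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exponential Quantum Advantage in Tolerant Testing of\\ Smooth Linear Juntas over Gaussian Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

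\begin{abstract}
Tal and Yuan proved a quasi-polynomial quantum advantage for tolerant junta testing on the Boolean cube. They asked whether the advantage can be exponential, and whether it survives when the distance parameters are constants. We answer both questions affirmatively for the basis-free version of the problem, introduced by De, Mossel, and Neeman. On the cube the questions remain open.

A linear $k$-junta is a function $\R^n\to\{\pm1\}$ that depends only on the projection of its input onto a $k$-dimensional subspace. Given queries to $f$, the task is to distinguish, under the Gaussian measure, correlation at least $\tau_1$ with some $s$-smooth linear $k$-junta from correlation at most $\tau_2$ with every linear $k$-junta. Whenever $\tau_2<\tau_1^2$, we give a non-adaptive quantum tester that makes $\poly(k,s,1/(\tau_1^2-\tau_2))$ queries, independently of $n$. We do not bound its running time. In contrast, for a suitable $s=\poly(k)$, adaptive classical testers need $2^{\Omega(k)}$ queries when $\tau_1=k^{-1/4}$ and $\tau_2=1/k$. They need $k^{\Omega(\log k/\log\log k)}$ queries when $0<\tau_2<\tau_1<1$ are any constants. Without tolerance, the same property is classically testable with polynomially many queries.
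\end{abstract}

\section{Introduction}

A function $f:\R^n\to\{\pm1\}$ is a \emph{linear $k$-junta} if $f(x)$ is determined by the projection of $x$ onto some subspace of dimension at most $k$. This is the form that juntas take when no coordinate system is preferred. The class contains every function of $k$ halfspaces, and it is studied in learning theory under the name of multi-index models~\cite{DKKTZ24}.

De, Mossel, and Neeman~\cite{DMN19} began the study of testing linear juntas with respect to the Gaussian measure. They showed that classical testers need a smoothness assumption. For juntas of Gaussian surface area at most $s$, they gave a tester with $\poly(k,s,1/\epsilon)$ queries, independently of $n$.

\paragraph{Tolerant Testing.}
A tolerant tester~\cite{PRR06} must also accept functions that are only close to the property. It is convenient to measure closeness by correlation, where correlation $\tau$ means distance $(1-\tau)/2$. A \emph{$(k,s,\tau_1,\tau_2)$-tester} must, with probability at least $2/3$,
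\begin{itemize}
\item accept if $f$ has correlation at least $\tau_1$ with some $s$-smooth linear $k$-junta, and
\item reject if $f$ has correlation at most $\tau_2$ with every linear $k$-junta.
\end{itemize}
Here $s$-smoothness is a noise-sensitivity bound that follows from surface area $O(s)$; see Section~\ref{sec:prelim}.

The best known tolerant tester, also due to De, Mossel, and Neeman~\cite{DMN21}, makes $k^{\poly(s/(\tau_1-\tau_2))}$ queries. Its authors expected that the dependence on $s$ could be made polynomial. The only query lower bounds we know of in the literature are those of~\cite{DMN19}: $s^{1/10}$ for non-adaptive testers, and hence $\Omega(\log s)$ for adaptive ones.

For ordinary juntas on the Boolean cube, tolerance is a source of quantum advantage. Fourier sampling separates correlation $\tau$ from $\tau^2/2$ with $\poly(k/\tau)$ queries~\cite{BLYYZ26,TY26}. Building on Chen and Patel~\cite{CP23}, Tal and Yuan~\cite{TY26} proved that adaptive classical testers need $k^{\Omega(\log(1/\tau))}$ queries for this task. The resulting separation is quasi-polynomial, and it is super-polynomial only when $\tau\to0$. They asked for an exponential separation, and for a separation with constant parameters.

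Chen~\cite{Che26} then obtained an exponential advantage for testing Fourier dimension. That property, however, requires $\Omega(2^{k/2})$ classical queries even without noise. Over Gaussian space, Jain et al.~\cite{JIS25} obtained quantum advantages for other properties, such as having low Hermite degree. These results leave the following question open.
\begin{quote}
\emph{Is there a junta property that is classically easy to test, but for which tolerance opens an exponential gap between quantum and classical testers?}
\end{quote}

\subsection{Main Result}

We show that smooth linear juntas are such a property.

\begin{theorem}[Main Result]\label{thm:main}
In each of the following regimes there is $s=\poly(k)$ such that a non-adaptive quantum $(k,s,\tau_1,\tau_2)$-tester makes $\poly(k)$ queries, independently of $n$, while the stated classical bound holds already for $n=k+1$.
\begin{enumerate}
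\item[(a)] For $\tau_1=k^{-1/4}$ and $\tau_2=1/k$, adaptive classical testers need $2^{\Omega(k)}$ queries.
\item[(b)] For any constants with $0<\tau_2<\tau_1^2<1$, adaptive classical testers need $k^{\Omega(\log k/\log\log k)}$ queries.
\end{enumerate}
When $n=k+1$, the quantum tester makes $O(k^2\log k)$ queries in (a) and $O(k\log k)$ queries in (b).
\end{theorem}

Part (b) covers, for example, distance $0.01$ versus $0.49$. The theorem combines two results.
\begin{description}
\item[Quantum Tester (Theorem~\ref{thm:quantum})] Whenever $\tau_2<\tau_1^2$, there is a non-adaptive quantum tester with $\poly(k,s,1/(\tau_1^2-\tau_2))$ queries. This is the full parameter range of the tester in~\cite{TY26}.
\item[Classical Lower Bound (Theorem~\ref{thm:classical})] The two lower bounds above hold even though the hard functions themselves have surface area $\poly(k)$. In particular, no classical tolerant tester makes $\poly(k,s)$ queries, even for a constant gap.
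\end{description}
For $n=k+1$, the bound in (a) is optimal up to a factor $O(\log k)$ in the exponent. As in~\cite{TY26}, the advantage concerns queries and not running time.

\subsection{Proof Overview}

\subsubsection{Quantum Tester}

Let $\A_E$ be the operator that averages over the directions orthogonal to $E$. As on the cube, it is enough to estimate $\max_{\dim E\le k}\|\A_Ef\|_2^2$. On the cube the averaging operators are all diagonal in the Fourier basis, so one set of Fourier samples serves every candidate. Here they do not commute, so no basis diagonalizes all of them.

We instead regard each $\A_E$ as a measurement on the phase state of $f$, and apply the quantum OR lemma~\cite{HLM17,Aar18} to a net of subspaces. The cost is the logarithm of the size of the net, which grows with $n$.

To remove $n$, we smooth $f$ and restrict it to a random subspace of dimension $\poly(k,s,1/(\tau_1^2-\tau_2))$. The restriction map is the one used by Ghazi, Kamath, and Raghavendra~\cite{GKR18} for polynomials. The main step is to show that restriction does not \emph{create} a well-correlated junta. We use the gradient covariance and the Poincar\'e inequality, as in~\cite{DMN21,DKKTZ24}, and show that the restricted function has no significant gradient direction other than those it inherits.

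\subsubsection{Classical Lower Bound}

\paragraph{Tal and Yuan's Proof.}
The ``yes'' instances of~\cite{TY26} carry their bias on an error-correcting code, so a tester must guess $r$ hidden coordinates to notice anything. This leaves correlation only $2^{-\Omega(r)}$, which explains the exponent $\log(1/\tau)$. We will hide a junta to order $r$ while keeping correlation $\Omega(r^{-1/4})$.

\paragraph{An Unsuccessful Attempt.}
Let $f$ be the sign of a stationary Gaussian field whose frequencies are drawn from a wide isotropic Gaussian. Such an $f$ varies quickly in every direction, so it is far from every junta. To plant a junta, one might move a $w$ fraction of the frequencies into a hidden hyperplane $v^\perp$. This gives correlation about $\sqrt w$. But it also lowers the variance of the gradient along $v$, which a classical tester can detect.

\paragraph{Our Strategy.}
We draw the $v$-component of the frequency from the Gauss--Hermite quadrature rule with $r$ nodes. The rule agrees with the Gaussian in its first $2r-1$ moments, yet some node has mass $\Omega(r^{-1/2})$. These frequencies lie in a hyperplane. Taking $r=\Theta(k)$ gives Theorem~\ref{thm:main}(a).

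For part (b), note that almost all the mass of the rule lies on $d=O(\sqrt r)$ nodes. After an embedding by polynomials of degree $d$, these nodes lie in a single hyperplane.

Both ingredients come from statistical query lower bounds. The hidden direction is from Diakonikolas, Kane, and Stewart~\cite{DKS17}, and the polynomial embedding is from Diakonikolas and Kane~\cite{DK22}. Chen, Patel, and Servedio~\cite{CPS26} earlier related tolerant junta testing to learning problems over the spectrum of $f$.

\paragraph{Indistinguishability.}
Each covariance of the field is the expectation of a bounded function of the frequency, that is, a statistical query. We add white noise to keep all covariance matrices well conditioned. Then $q$ adaptive queries reveal no more than $q^2$ statistical queries of tolerance $1/\poly(q)$ would.

\subsection{Future Directions}

Our hiding argument uses cancellations among the coordinates of a real frequency. We do not know an analogue on the cube, so the questions of~\cite{TY26} remain open there. Our exponential bound also needs a small correlation.

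\begin{question}
Is there an exponential quantum advantage for linear juntas with $s=\poly(k)$ and constant $\tau_1,\tau_2$?
\end{question}

We also do not know the quantum query complexity when $\tau_2\ge\tau_1^2$.

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:classical} proves the classical lower bound. Section~\ref{sec:quantum} gives the quantum tester and completes the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

All functions are measurable. Norms and inner products of functions on $\R^n$ are taken with respect to the standard Gaussian measure $\gamma_n$. We write $|x|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto $E$.

\paragraph{Linear Juntas.}
Let $\A_Ef(x)=\E_{z\sim\gamma_n}f(P_Ex+P_{E^\perp}z)$. This is the orthogonal projection onto functions of $P_Ex$, and it is a contraction in $L^1$. If $x,x'\sim\gamma_n$ agree on $E$ and are independent on $E^\perp$, then $\|\A_Ef\|_2^2=\E f(x)f(x')$.

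Let $\J_k$ be the set of linear $k$-juntas and let $\corr(f,g)=\ip fg$. For $f:\R^n\to\{\pm1\}$, the best junta on $E$ is $\sgn\,\A_Ef$. Hence
\begin{equation}\label{eq:corr}
\corr(f,\J_k):=\sup_{g\in\J_k}\corr(f,g)=\sup_{\dim E\le k}\|\A_Ef\|_1\ \ge\ \sup_{\dim E\le k}\|\A_Ef\|_2^2 .
\end{equation}

\paragraph{Smoothness.}
Let $U_tf(x)=\E_{z\sim\gamma_n}f(e^{-t}x+\sqrt{1-e^{-2t}}\,z)$. This operator is a self-adjoint contraction that commutes with every $\A_E$. If $|f|\le1$, then $U_tf$ is infinitely differentiable and $|\nabla U_tf|\le1/\sqrt{2t}$.

Following~\cite{DMN21}, we call $g$ \emph{$s$-smooth} if $\|g-U_tg\|_1\le s\sqrt t$ for all $t>0$. We assume $s\ge1$. By an inequality of Ledoux and Pisier~\cite[Proposition 2.8]{DMN21}, a $\{\pm1\}$-valued function of Gaussian surface area at most $\Gamma$ is $O(\Gamma)$-smooth.

\paragraph{Gaussian Tools.}
Suppose $x,x'\sim\gamma_n$ are $\varrho$-correlated. For square-integrable $u,u'$ with values in a Euclidean space, the Hermite expansion gives
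\begin{equation}\label{eq:cov}
\big|\E\ip{u(x)}{u'(x')}-\ip{\E u}{\E u'}\big|\le|\varrho|\,\|u-\E u\|_2\,\|u'-\E u'\|_2 .
\end{equation}
For $n=1$, Sheppard's formula says that $\E[\sgn(x)\sgn(x')]=\alpha(\varrho):=\frac2\pi\arcsin\varrho$. On $[0,1]$ the function $\alpha$ is increasing and convex, and $\frac2\pi\varrho\le\alpha(\varrho)\le\varrho$.

\begin{fact}[\cite{CW01}]\label{fact:cw}
There is a constant $C_0\ge1$ such that every polynomial $P$ of degree at most $d$ with $\|P\|_2=1$ satisfies $\Pr[|P|\le t]\le C_0d\,t^{1/d}$ for all $t>0$.
\end{fact}

\begin{fact}[Gauss--Hermite quadrature~\cite{Sze75}]\label{fact:gh}
For $r\ge2$ there is a distribution $Q_r$ on $r$ real \emph{nodes} with the following properties. Its first $2r-1$ moments equal those of $\gamma_1$. All its even moments are at most those of $\gamma_1$. Consecutive nodes are at least $\pi/\sqrt{r+1/2}$ apart.
\end{fact}

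It follows that for $B\ge1$, the interval $[-B,B]$ contains at most $2B\sqrt r$ nodes, and their total mass is at least $1-B^{-2}$. Also $\E_{\xi\sim Q_r}e^{\xi^2/4}\le\E_{\zeta\sim\gamma_1}e^{\zeta^2/4}=\sqrt2$.

\begin{fact}[\cite{Sza82}]\label{fact:net}
For $0<\vartheta<1$, the $k$-dimensional subspaces of $\R^m$ have a $\vartheta$-net, with respect to the largest principal angle, of size $O(1/\vartheta)^{k(m-k)}$.
\end{fact}

\paragraph{Quantum Query Algorithms.}
Our tester chooses a finite list of points $x_i\in\R^n$ and queries them in superposition, through the map $|i\rangle\mapsto f(x_i)|i\rangle$. Thus all Hilbert spaces are finite-dimensional.

\begin{fact}[Quantum OR lemma {\cite{HLM17}, \cite[Lemma 14]{Aar18}}]\label{fact:or}
Let $0\preceq B_1,\dots,B_\ell\preceq I$ be known operators. Using $O(\log\ell/\epsilon^2)$ copies of an unknown state $|\psi\rangle$, one can distinguish $\max_i\langle\psi|B_i|\psi\rangle\ge c$ from $\max_i\langle\psi|B_i|\psi\rangle\le c-\epsilon$ with probability at least $0.9$.
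\end{fact}

\section{Classical Lower Bound}\label{sec:classical}

\begin{theorem}\label{thm:classical}
Consider adaptive classical $(k,s,\tau_1,\tau_2)$-testers on $\R^{k+1}$, for large $k$.
\begin{enumerate}
\item[(a)] Let $\tau_1=k^{-1/4}$ and $\tau_2=k^{-C}$ for a constant $C\ge1$. For some $s=\poly(k)$, they need $2^{\Omega(k)}$ queries.
\item[(b)] Let $0<\tau_2<\tau_1<1$ be constants. For some $s=\poly(k)$, they need $k^{\Omega(\log k/\log\log k)}$ queries.
\end{enumerate}
Both bounds hold even if $f$ is promised to have surface area at most $s$.
\end{theorem}

Both parts are instances of one construction.

\begin{proposition}\label{prop:general}
Let $1\le d<r\le N$ and $k\ge\binom{N+d}d$ be integers, and let $B\ge1$ and $\sigma,\eta\in(0,1/2]$. Let $Z\subseteq[-B,B]$ be a nonempty set of at most $d$ nodes of $Q_r$, of total mass $w$. Put
\[
\tau=\alpha\big((1-\sigma^2)^{3/2}\sqrt w\big),\qquad T=\frac{k}{\sigma w}\Big(\frac{Bd}{\eta}\Big)^d .
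\]
For some $s=T^{O(1)}$, every classical $(k,s,\tau-\eta,\eta)$-tester on $\R^{k+1}$ makes at least $(N/r)^{r/6}/T^{O(1)}$ queries, even on functions of surface area at most $s$.
\end{proposition}

Section~\ref{sec:hard} defines the hard distributions and bounds their correlations. Section~\ref{sec:indist} shows that they are indistinguishable. Section~\ref{sec:together} chooses the parameters.

\subsection{Hard Distributions}\label{sec:hard}

\paragraph{Parameters.}
For a large constant $C_1$, set
\begin{gather*}
t_0=\Big(\frac{\eta^2}{50C_0d}\Big)^d,\qquad \lambda=\frac{2000}{\eta^3t_0},\qquad \beta=\frac{\sigma}{2\lambda(3B+\sqrt{2d})^d},\qquad \kappa=\frac{\sigma\sqrt w}{2\lambda k},\\
M=\Big\lceil\frac{C_1k}{\eta^4}\ln\frac{k}{\kappa\eta}\Big\rceil,\qquad \Gamma=k(1/\kappa+1)+M .
\end{gather*}
Each of $\lambda$, $1/\beta$, $1/\kappa$ and $\Gamma$ is at most $T^{O(1)}$.

\paragraph{Frequencies.}
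Let $\mathcal P$ be the span of the polynomials of degree at most $d$ in $a_1,\dots,a_N$, together with enough further variables $a_{N+1},\dots,a_{N'}$ to make $\dim\mathcal P=k$. Let $\Phi:\R^{N'}\to\R^k$ list an orthonormal basis of $\mathcal P$. For a distribution $\nu$ on $\R^{N'}$, define
\[
K_\nu(z)=\E_{a\sim\nu}\exp\big(-\lambda^2\ip{\Phi(a)}z^2/2\big),\qquad z\in\R^k .
\]
This is a mixture of Gaussian kernels. So it is positive semidefinite, takes values in $[0,1]$, and has $K_\nu(0)=1$.

Let $\nu_0=\gamma_{N'}$ and $\rho=\sqrt{1-\beta^2}$. For a unit vector $b\in\R^N\subseteq\R^{N'}$, let $\nu_b$ be standard Gaussian on $b^\perp$, with the independent component
\[
\ip ab=\rho\xi+\beta\zeta,\qquad \xi\sim Q_r,\quad \zeta\sim\gamma_1 .
\]
The distributions $\nu_b$ and $\nu_0$ agree on all polynomials of degree less than $2r$.

\paragraph{Boxes.}
Write a point of $\R^{k+1}$ as $(x,y)\in\R^k\times\R$. Split $\R$ into $M$ intervals of equal Gaussian measure, and call the index $j(y)$ of the interval containing $y$ its \emph{address}. Tile $\R^k$ by a grid of cubes of side $\kappa$, and let $[x]$ be the center of the cube containing $x$. A \emph{box} is the product of a cube and an interval. The hyperplanes bounding the boxes have total Gaussian surface area at most $\Gamma$.

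\begin{definition}
Given $\nu$, let $Y_1,\dots,Y_M$ be independent centered Gaussian processes on the cube centers, with
\[
\E\,Y_j(c)Y_j(c')=(1-\sigma^2)K_\nu(c-c')+\sigma^2\mathbf 1[c=c'] ,
\]
and set $f(x,y)=\sgn\,Y_{j(y)}([x])$.
\begin{itemize}
\item $\D_N$ is the law of $f$ for $\nu=\nu_0$.
\item $\D_Y$ is the law of $f$ for $\nu=\nu_b$, where $b$ is a uniformly random unit vector in $\R^N$.
\end{itemize}
\end{definition}

Every such $f$ is constant on boxes, so its surface area is at most $\Gamma$.

\begin{claim}\label{claim:no}
With probability at least $0.99$ over $f\sim\D_N$, we have $\corr(f,\J_k)\le\eta$.
\end{claim}

\begin{proof}
Every subspace of dimension at most $k$ lies in a hyperplane. By~\eqref{eq:corr}, it suffices to bound $\|\A_{u^\perp}f\|_1$ for all unit vectors $u=(u',u'')\in\R^k\times\R$.

Fix $u$. Let $(x,y)$ and $(x',y')$ be Gaussian points that agree on $u^\perp$ and are independent along $u$. Sheppard's formula and $\alpha(\varrho)\le\varrho$ give
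\begin{equation}\label{eq:nomean}
\E_f\|\A_{u^\perp}f\|_2^2\le\E\big[\mathbf 1[j(y)=j(y')]\,K_{\nu_0}([x]-[x'])\big].
\end{equation}
We show that the right side is at most $\eta^2/16$.

Suppose first that $|u'|\ge1/2$. Then $|x-x'|\ge\eta^2/100$ except with probability $\eta^2/50$. Since $\kappa\sqrt k\le\eta^2/200$, the vector $z=[x]-[x']$ then has $|z|\ge\eta^2/200$. The polynomial $\ip{\Phi(a)}{z/|z|}$ has norm $1$, so Fact~\ref{fact:cw} gives
\[
K_{\nu_0}(z)\le C_0d\,t_0^{1/d}+\exp(-\lambda^2|z|^2t_0^2/2)\le\eta^2/50+e^{-50/\eta^2}\le\eta^2/25 .
\]
The total is at most $3\eta^2/50<\eta^2/16$.

Suppose instead that $|u'|<1/2$. Then $y,y'$ are $\varrho$-correlated with $\varrho=|u'|^2\le1/4$. Their density with respect to an independent pair has $L^2$ norm $(1-\varrho^2)^{-1/2}\le2$. By Cauchy--Schwarz, $\Pr[j(y)=j(y')]\le2/\sqrt M\le\eta^2/16$.

In both cases $\E_f\|\A_{u^\perp}f\|_1\le\eta/4$. The restrictions of $f$ to the $M$ addresses are independent, and changing one of them changes $\|\A_{u^\perp}f\|_1$ by at most $2/M$. McDiarmid's inequality gives
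\begin{equation}\label{eq:mcd}
\Pr_f\big[\|\A_{u^\perp}f\|_1>\eta/2\big]\le e^{-\eta^2M/32}.
\end{equation}

It remains to pass to all $u$. A Gaussian point is within distance $t$ of a box boundary with probability $O(t\Gamma)$. Let $t=c\eta/\Gamma$ for a small constant $c$, and let $\vartheta=t\sqrt{\eta/(16(k+1))}$. By Markov's inequality, a rotation $O$ with $\|O-I\|\le\vartheta$ moves a Gaussian point by more than $t$ with probability at most $\eta/16$. So it changes the box of the point with probability at most $\eta/8$, and $\|f\circ O-f\|_1\le\eta/4$.

Therefore $\|\A_{u^\perp}f\|_1$ changes by at most $\eta/4$ when $u$ moves by an angle of at most $\vartheta$. A $\vartheta$-net of the unit sphere has $O(1/\vartheta)^{k+1}$ points. For large $C_1$, a union bound of~\eqref{eq:mcd} over this net proves the claim.
\end{proof}

\begin{claim}\label{claim:yes}
With probability at least $0.99$ over $f\sim\D_Y$, there is a linear $k$-junta $g$ of surface area at most $\Gamma$ with $\corr(f,g)\ge\tau-\eta$.
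\end{claim}

\begin{proof}
Fix $b$. Let $p(t)=\prod_{\xi\in Z}(t-\xi)$. Since $p$ is monic, $\|p\|_2\ge1$. The polynomial $p(\ip ab)/\|p\|_2$ lies in $\mathcal P$ and has norm $1$. So it equals $\ip{\Phi(a)}v$ for a unit vector $v\in\R^k$.

Let $\nu'$ be $\nu_b$ conditioned on $\xi\in Z$. Under $\nu'$ we have $|\ip ab-\xi|\le\beta(B+|\zeta|)$, and hence $|p(\ip ab)|\le\beta(3B+|\zeta|)^d$. Also $\E_{\nu_b}|\Phi(a)|^2=k$, because $2d<2r$. Therefore
\begin{equation}\label{eq:inliers}
\E_{\nu'}\ip{\Phi(a)}v^2\le\beta^2(3B+\sqrt{2d})^{2d},\qquad \E_{\nu'}|\Phi(a)|^2\le k/w .
\end{equation}

Tile $v^\perp\subseteq\R^k$ by a grid of cubes of side $\kappa$, and let $[x]_v$ be the center of the cube containing $P_{v^\perp}x$. The kernel $K_{\nu_b}-wK_{\nu'}$ is positive semidefinite. So we may write
\[
Y_j=\sqrt{(1-\sigma^2)w}\;G_j+Y_j',
\]
where $G_j$ is a centered Gaussian process with kernel $K_{\nu'}$, defined on the centers of both grids, and $Y'_j$ is an independent Gaussian process. Set $g(x,y)=\sgn\,G_{j(y)}([x]_v)$. This function depends only on $P_{v^\perp}x$ and $y$, so it is a linear $k$-junta. Its surface area is at most $\Gamma$.

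We have $[x]-[x]_v=\ip xv\,v+e$ with $|e|\le\kappa\sqrt k$. Using $1-e^{-t}\le t$ and~\eqref{eq:inliers},
\[
1-\E_xK_{\nu'}([x]-[x]_v)\le\lambda^2\big(\beta^2(3B+\sqrt{2d})^{2d}+\kappa^2k^2/w\big)\le\sigma^2 .
\]
Sheppard's formula and Jensen's inequality now give
\[
\E\,\corr(f,g)=\E_x\,\alpha\Big(\sqrt{(1-\sigma^2)w}\;K_{\nu'}([x]-[x]_v)\Big)\ge\tau .
\]
Finally, $\corr(f,g)$ is the average of $M$ independent variables in $[-1,1]$, one for each address. By Hoeffding's inequality, it is below $\tau-\eta$ with probability at most $e^{-\eta^2M/2}\le0.01$.
\end{proof}

\subsection{Indistinguishability}\label{sec:indist}

Let $\chi=\sqrt{2/\beta}\,(r/N)^{r/2}$. The first step is the correlation bound of~\cite{DKS17}, which we prove in the form we need.

\begin{claim}\label{claim:sq}
For every $z\in\R^k$, we have $\E_b|K_{\nu_b}(z)-K_{\nu_0}(z)|\le\chi$.
\end{claim}

\begin{proof}
Let $\mathsf H_j$ be the normalized Hermite polynomials. For fixed $\xi$, the density of $\rho\xi+\beta\zeta$ with respect to $\gamma_1$ is $\sum_j\rho^j\mathsf H_j(\xi)\mathsf H_j$. By Mehler's formula, its squared norm is
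\[
(1-\rho^4)^{-1/2}\exp\big(\rho^2\xi^2/(1+\rho^2)\big)\le\beta^{-1}e^{\xi^2/2}.
\]
Now average over $\xi\sim Q_r$ and use Fact~\ref{fact:gh}. The density of $\nu_b$ with respect to $\nu_0$ is $1+D_b$, where
\[
D_b(a)=\sum_{j\ge2r}c_j\mathsf H_j(\ip ab),\qquad\sum_jc_j^2\le2/\beta .
\]
Hence $|\ip{D_b}{D_{b'}}|=\big|\sum_jc_j^2\ip b{b'}^j\big|\le(2/\beta)\ip b{b'}^{2r}$. For independent uniform $b,b'$ we have $\E\ip b{b'}^{2r}\le(2r-1)!!/N^r\le(r/N)^r$.

Let $\varphi(a)=\exp(-\lambda^2\ip{\Phi(a)}z^2/2)$, and let $\varsigma_b$ be the sign of $\ip{D_b}\varphi=K_{\nu_b}(z)-K_{\nu_0}(z)$. Since $\|\varphi\|_2\le1$,
\[
\E_b|\ip{D_b}\varphi|=\ip{\E_b\varsigma_bD_b}{\varphi}\le\big(\E_{b,b'}|\ip{D_b}{D_{b'}}|\big)^{1/2}\le\chi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:indist}
The acceptance probabilities of any classical $q$-query algorithm under $\D_Y$ and $\D_N$ differ by at most $0.015+100q^3\chi/\sigma^2$.
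\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and queries exactly $q$ distinct boxes. We also let it see the real values $Y_j(c)$, and not only their signs.

A transcript $\mathbf y\in\R^q$ determines the queried boxes. Let $\Sigma_0(\mathbf y)$ and $\Sigma_b(\mathbf y)$ be the covariance matrices of the values at those boxes under $\nu_0$ and $\nu_b$. Each answer has the Gaussian conditional law given the earlier answers. So under $\nu_0$, the density $\phi_0(\mathbf y)$ of the transcript is the $N(0,\Sigma_0(\mathbf y))$ density evaluated at $\mathbf y$. The same holds for the density $\phi_b$ under $\nu_b$.

Let $W(\mathbf y)=\mathbf y^\top\Sigma_0(\mathbf y)^{-1}\mathbf y$. This is the sum of the squares of the $q$ answers, each standardized by its conditional mean and variance. Thus $\E W=q$ under $\D_N$.

Fix $\mathbf y$ and put $\Delta_b=\Sigma_0^{-1/2}(\Sigma_b-\Sigma_0)\Sigma_0^{-1/2}$. Since $\Sigma_0\succeq\sigma^2I$, applying Claim~\ref{claim:sq} to each entry gives $\E_b\|\Delta_b\|\le q^2\chi/\sigma^2$. Call $b$ \emph{good} for $\mathbf y$ if $\|\Delta_b\|\le1/(100q)$. Then $b$ is good except with probability $100q^3\chi/\sigma^2$. For good $b$,
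\[
\ln\frac{\phi_b(\mathbf y)}{\phi_0(\mathbf y)}
=-\tfrac12\ln\det(I+\Delta_b)-\tfrac12\mathbf y^\top\Sigma_0^{-1/2}\big((I+\Delta_b)^{-1}-I\big)\Sigma_0^{-1/2}\mathbf y
\ge-\frac1{200}-\frac{W(\mathbf y)}{100q}.
\]
Consequently,
\[
1-\frac{\E_b\phi_b(\mathbf y)}{\phi_0(\mathbf y)}\le\frac{100q^3\chi}{\sigma^2}+\frac1{200}+\frac{W(\mathbf y)}{100q}.
\]
The total variation distance between the two transcript distributions is the expectation, under $\D_N$, of the positive part of the left side. The lemma follows.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Choose $s=O(\Gamma)$, with $s\ge\Gamma$, so that the junta in Claim~\ref{claim:yes} is $s$-smooth. By Claims~\ref{claim:no} and~\ref{claim:yes}, a tester accepts with probability at least $0.66$ under $\D_Y$ and at most $0.35$ under $\D_N$. Lemma~\ref{lem:indist} then gives $q^3\ge\sigma^2/(400\chi)$. Hence $q\ge(N/r)^{r/6}/T^{O(1)}$.
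\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
(a) Take $d=1$, $N=k-1$, $r=\lfloor k/12^4\rfloor$, $B=2$, $\sigma=1/2$ and $\eta=\tau_2$. Let $Z$ consist of the heaviest node in $[-2,2]$, so that $w\ge1/(6\sqrt r)$. Then
\[
\tau\ge\tfrac2\pi\big(\tfrac34\big)^{3/2}\sqrt w\ge r^{-1/4}/6\ge2k^{-1/4},
\]
and so $\tau-\eta\ge\tau_1$. We have $T=\poly(k)$ and $(N/r)^{r/6}=2^{\Omega(k)}$.

(b) Let $\eta=\min\{\tau_2,(1-\tau_1)/2\}$. Choose constants $\sigma$ and $B>1$ such that
\[
\alpha\big((1-\sigma^2)^{3/2}\sqrt{1-B^{-2}}\big)\ge\tau_1+\eta .
\]
Take $d=\lfloor\log k/(10\log\log k)\rfloor$, $r=\lfloor(d/2B)^2\rfloor$ and $N=r^2$. For large $k$ we have $d<r\le N$ and $\binom{N+d}d\le d^{5d}\le k$.

Let $Z$ consist of all nodes in $[-B,B]$. There are at most $2B\sqrt r\le d$ of them, and $w\ge1-B^{-2}$. So $\tau-\eta\ge\tau_1$ and $T=\poly(k)$. The lower bound is $r^{r/6}/\poly(k)$, and $r\log r=\Theta(\log^2k/\log\log k)$.
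\end{proof}

\section{Quantum Tolerant Linear Junta Tester}\label{sec:quantum}

\begin{theorem}\label{thm:quantum}
Let $0<\tau_2<\tau_1^2\le1$ and $\epsilon=\tau_1^2-\tau_2$. There is a non-adaptive quantum $(k,s,\tau_1,\tau_2)$-tester on $\R^n$ that makes $\poly(k,s,1/\epsilon)$ queries, independently of $n$. For $n>k$, there is also one that makes $O\big(k(n-k)\log(ns/\epsilon)/\epsilon^2\big)$ queries.
\end{theorem}

For a function $u$ on a Gaussian space of any dimension, define the seminorm
\[
\Lambda(u)=\sup_{\dim E\le k}\|\A_Eu\|_2\le\|u\|_2 .
\]
For $X\in\R^{n\times m}$ and $h:\R^n\to\R$, define $h_X:\R^m\to\R$ by $h_X(y)=h(Xy/|y|)$. The main step is that this restriction preserves $\Lambda$.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $L\ge1$ and $0<\delta\le1$. Let $h:\R^n\to[-1,1]$ be continuously differentiable with $|\nabla h|\le L$. Let $m\ge C_2k^4(L/\delta)^{10}$ for a large constant $C_2$, and let $X$ have independent standard Gaussian entries. Then $|\Lambda(h_X)-\Lambda(h)|\le\delta$ with probability at least $0.95$.
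\end{lemma}

We first record two properties of $\Lambda$.

\begin{claim}\label{claim:lambda}
Let $V$ be a subspace.
\begin{enumerate}
\item[(i)] If $u$ depends only on $P_Vx$, then $\Lambda(u)$ equals $\Lambda$ of the same function regarded as a function on $V$.
\item[(ii)] Suppose $u$ has a square-integrable gradient and $\E(\partial_eu)^2\le\theta$ for every unit vector $e\perp V$. Then $\Lambda(u-\A_Vu)\le\sqrt{k\theta}$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Given $E$, let $E'=P_VE$. Then $\dim E'\le\dim E$ and $E\subseteq E'+V^\perp$. So $\|\A_Eu\|_2\le\|\A_{E'+V^\perp}u\|_2=\|\A_{E'}u\|_2$, and the supremum may be taken over subspaces of $V$.

(ii) We have $\A_E(u-\A_Vu)=\A_E(\A_{V+E}u-\A_Vu)$. Let $e_1,\dots,e_\ell$ be an orthonormal basis of $(V+E)\cap V^\perp$, so that $\ell\le k$. The Gaussian Poincar\'e inequality in these coordinates gives
\[
\|\A_{V+E}u-\A_Vu\|_2^2\le\sum_i\|\A_{V+E}\partial_{e_i}u\|_2^2\le k\theta.\qedhere
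\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Let $\theta=c\delta^4/(kL)^2$ for a small constant $c$. Let $V$ be spanned by the eigenvectors of $\E[\nabla h\nabla h^\top]$ whose eigenvalue exceeds $\theta$. This matrix has trace at most $L^2$, so $D:=\dim V\le L^2/\theta$.

Write $x=(x_V,x_\perp)$ and $\A_Vh(x)=\phi(x_V)$. The function $\phi$ on $\R^D$ is $L$-Lipschitz. Split the rows of $X$ in the same way into $X_V$ and $X_\perp$. Let $\widetilde V\subseteq\R^m$ be the row space of $X_V$. Write $X_V=\sqrt m\,SR$, where $S=(X_VX_V^\top/m)^{1/2}$ and $R$ has orthonormal rows spanning $\widetilde V$. Finally, let
\[
\theta'=\sup\big\{\E_y(\partial_eh_X)^2:\ e\perp\widetilde V,\ |e|=1\big\}.
\]
The gradient of $h_X$ is $O(1/|y|)$, so it is square-integrable. Claim~\ref{claim:lambda}(i) gives $\Lambda(\A_Vh)=\Lambda(\phi)=\Lambda(\phi\circ R)$. Applying Claim~\ref{claim:lambda}(ii) to both $h$ and $h_X$,
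\begin{equation}\label{eq:three}
|\Lambda(h_X)-\Lambda(h)|\le\sqrt{k\theta}+\sqrt{k\theta'}+\|\A_{\widetilde V}h_X-\phi\circ R\|_2 .
\end{equation}
We bound the last two terms in expectation over $X$. Throughout, $\omega=y/|y|$ and $\omega'=y'/|y'|$.

\paragraph{The inherited directions.}
Write $h=\A_Vh+h^\circ$. The last term of~\eqref{eq:three} is at most
\[
\|(\A_Vh)_X-\phi\circ R\|_2+\|\A_{\widetilde V}h^\circ_X\|_2 .
\]
For the first summand, $X_V\omega-Ry=\sqrt m(S-I)R\omega+(\sqrt m-|y|)R\omega$. We have $\E\|S-I\|_F^2\le\E\|S^2-I\|_F^2=D(D+1)/m$ and $\E(|y|-\sqrt m)^2\le2$. Since $\phi$ is $L$-Lipschitz,
\begin{equation}\label{eq:a1}
\E_X\|(\A_Vh)_X-\phi\circ R\|_2^2\le8L^2D^2/m .
\end{equation}

The square of the second summand is $\E\,h^\circ(X\omega)h^\circ(X\omega')$, where $y,y'$ agree on $\widetilde V$ and are independent on its complement. Condition on $X_V,y,y'$. Then $X_\perp\omega$ and $X_\perp\omega'$ are standard Gaussians with correlation $\ip\omega{\omega'}$. For every $x_V$, the function $h^\circ(x_V,\cdot)$ has mean $0$ and norm at most $1$. So~\eqref{eq:cov} gives
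\begin{equation}\label{eq:a2}
\E_X\|\A_{\widetilde V}h^\circ_X\|_2^2\le\E|\ip\omega{\omega'}|\le D/m+1/\sqrt{m-D}.
\end{equation}
The last step bounds the parts of the inner product in $\widetilde V$ and in $\widetilde V^\perp$ separately.

\paragraph{No new directions.}
Let $\Pi_\omega=I-\omega\omega^\top$. Then
\begin{equation}\label{eq:grad}
\nabla h_X(y)=|y|^{-1}\Pi_\omega X^\top\nabla h(X\omega).
\end{equation}
Let $g=\nabla_\perp h$ and $\Xi(\omega)=\Pi_\omega X_\perp^\top g(X\omega)$. If $e\perp\widetilde V$, then $X_Ve=0$, and so
\[
|y|\,\partial_eh_X(y)=\ip e{\Xi(\omega)}-\ip e\omega\ip{X_V\omega}{\nabla_Vh(X\omega)} .
\]
The norm $|y|$ is independent of $\omega$, and $\E|y|^{-2}=1/(m-2)$. Setting $F=\E_\omega[\Xi\Xi^\top]/(m-2)$, we obtain
\begin{equation}\label{eq:theta}
\E_X\theta'\le2\,\E_X\|F\|_F+2L^2D/(m-2).
\end{equation}
Here $\|F\|_F^2=(m-2)^{-2}\,\E_{\omega,\omega'}\ip{\Xi(\omega)}{\Xi(\omega')}^2$, where $\omega,\omega'$ are now independent.

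Fix $\omega,\omega'$ and let $\mathsf P$ be the plane they span. Put $g_1=g(X\omega)$ and $g_2=g(X\omega')$. We split $\ip{\Xi(\omega)}{\Xi(\omega')}$ into its parts in $\mathsf P^\perp$ and in $\mathsf P$.

The restriction of $X_\perp$ to $\mathsf P^\perp$ is independent of $g_1,g_2$. Given $g_1,g_2$, the part in $\mathsf P^\perp$ is therefore a sum of $m-2$ independent terms, each of mean $\ip{g_1}{g_2}$ and variance at most $2L^4$.

The component of $\Xi(\omega)$ in $\mathsf P$ is $\ip{X_\perp e}{g_1}e$, where $e\in\mathsf P$ is a unit vector orthogonal to $\omega$. Since $X_\perp e$ is independent of $g_1$, the length of this component has fourth moment at most $3L^4$. The same holds for $\Xi(\omega')$. Thus
\[
\E_X\ip{\Xi(\omega)}{\Xi(\omega')}^2\le2(m-2)^2\,\E_X\ip{g_1}{g_2}^2+4(m-2)L^4+6L^4 .
\]

By the choice of $V$, the matrix $\E[gg^\top]$ has eigenvalues at most $\theta$ and trace at most $L^2$. Applying~\eqref{eq:cov} to the matrix-valued function $gg^\top$ gives
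\[
\E_X\ip{g_1}{g_2}^2\le\|\E[gg^\top]\|_F^2+|\ip\omega{\omega'}|L^4\le\theta L^2+|\ip\omega{\omega'}|L^4 .
\]
Since $\E|\ip\omega{\omega'}|\le1/\sqrt m$, we get $\E_X\|F\|_F^2\le2\theta L^2+O(L^4/\sqrt m)$. By~\eqref{eq:theta},
\begin{equation}\label{eq:b}
\E_X\theta'=O\big(L\sqrt\theta+L^2m^{-1/4}+L^2D/m\big).
\end{equation}

Recall that $D\le k^2L^4/(c\delta^4)$. Take $c$ small and then $C_2$ large. By~\eqref{eq:a1}, \eqref{eq:a2} and~\eqref{eq:b}, the right side of~\eqref{eq:three} has expectation at most $\delta/20$. Markov's inequality completes the proof.
\end{proof}

The tester is Algorithm~\ref{alg:tester}. It smooths $f$, restricts it, and runs the quantum OR lemma over a net.

\begin{algorithm}[ht]
\caption{Quantum tolerant linear junta tester}\label{alg:tester}
\begin{algorithmic}[1]
\State Set $\delta=\epsilon/100$, $t=\delta^2/s^2$, $L=s/\delta$ and $m=\lceil C_2k^4(L/\delta)^{10}\rceil$.
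\State\label{line:X} Draw a Gaussian matrix $X\in\R^{n\times m}$ and let $\Psi(y)=Xy/|y|$.
\State\label{line:cells} Partition $\R^m$ into finitely many cells $c$ of positive measure, with representatives $y_c$, so that $\E_y\min\{2,L|\Psi(y)-\Psi(y_{c(y)})|\}^2\le\delta^2$.
\State Draw $z_1,\dots,z_J\sim\gamma_n$ for $J=\lceil100/\delta^2\rceil$, and let $x_{c,j}=e^{-t}\Psi(y_c)+\sqrt{1-e^{-2t}}\,z_j$.
\State Let $\mathcal N$ be the net of Fact~\ref{fact:net} for $\vartheta=\delta/(10L\sqrt m)$.
\State Prepare $O(\log|\mathcal N|/\epsilon^2)$ copies of $|\psi\rangle=\sum_{c,j}\sqrt{\gamma_m(c)/J}\,f(x_{c,j})|c,j\rangle$.
\State Apply Fact~\ref{fact:or} to the operators $B_E$, $E\in\mathcal N$, of~\eqref{eq:BE}. Accept if it reports a value of at least $\tau_1^2-10\delta$. Reject if it reports that all values are at most $\tau_2+7\delta$.
\end{algorithmic}
\end{algorithm}

The partition in line~\ref{line:cells} exists and does not depend on $f$. Indeed, $\Psi$ is uniformly continuous on a compact set of measure close to $1$, and the complement of that set can form one more cell.

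To define the measurements, let $\iota$ be the linear map that sends $|c,j\rangle$ to $\mathbf 1_c/\sqrt{\gamma_m(c)J}\in L^2(\gamma_m)$. It is a contraction. It sends $|\psi\rangle$ to the function $\hat u$ that equals $\frac1J\sum_jf(x_{c,j})$ on the cell $c$. Set
\begin{equation}\label{eq:BE}
B_E=\iota^*\A_E\,\iota,\qquad\text{so that}\qquad 0\preceq B_E\preceq I,\qquad\langle\psi|B_E|\psi\rangle=\|\A_E\hat u\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Each copy of $|\psi\rangle$ costs one query, and all queries can be made in parallel. Their number is $O(k(m-k)\log(1/\vartheta)/\epsilon^2)=\poly(k,s,1/\epsilon)$.

Let $h=U_tf$, so that $|h|\le1$ and $|\nabla h|\le L$. If $g$ is an $s$-smooth junta on $E$ with $\corr(f,g)\ge\tau_1$, then
\[
\|\A_Eh\|_2\ge\ip hg=\ip f{U_tg}\ge\tau_1-s\sqrt t=\tau_1-\delta .
\]
If instead $\corr(f,\J_k)\le\tau_2$, then $\Lambda(h)\le\Lambda(f)\le\sqrt{\tau_2}$ by~\eqref{eq:corr}.

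Let $u=h\circ\Psi=h_X$. With probability at least $0.93$, the following three statements all hold.
\begin{enumerate}
\item $|\Lambda(u)-\Lambda(h)|\le\delta$. This is Lemma~\ref{lem:restrict}.

\item $\max_{E\in\mathcal N}\|\A_Eu\|_2\ge\Lambda(u)-\delta$. To see this, let $\Omega^2=\E_y|y|^2|\nabla u(y)|^2$. The matrix $X\Pi_\omega$ is independent of $X\omega$, so~\eqref{eq:grad} gives $\E_X\Omega^2\le mL^2$. Hence $\Omega\le10L\sqrt m$ with probability at least $0.99$. Two subspaces with largest principal angle at most $\vartheta$ differ by a rotation $e^A$, where $A$ is skew-symmetric and $\|A\|\le\vartheta$. Integrating along this rotation gives $\|u\circ e^A-u\|_2\le\vartheta\Omega\le\delta$.

\item $\|\hat u-u\|_2\le2\delta$. Replacing each $y$ by the representative of its cell changes $u$ by at most $\delta$ in norm, by line~\ref{line:cells}. On the cell $c$, the value of $\hat u$ is an average of $J$ independent signs of mean $u(y_c)$. So the remaining error has expected squared norm at most $1/J$, and its norm is at most $\delta$ with probability at least $0.99$.
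\end{enumerate}

When these hold, $\max_{E\in\mathcal N}\|\A_E\hat u\|_2$ is at least $\tau_1-5\delta$ in the ``yes'' case and at most $\sqrt{\tau_2}+3\delta$ in the ``no'' case. By~\eqref{eq:BE}, the largest value $\langle\psi|B_E|\psi\rangle$ is then at least $\tau_1^2-10\delta$ or at most $\tau_2+7\delta$, respectively. These thresholds differ by more than $\epsilon/2$. So the tester is correct with probability at least $0.93-0.1>2/3$.

For the second bound, skip the restriction: take $m=n$ and $\Psi(y)=y$ in line~\ref{line:X}. Then $u=h$ and $\Omega\le L\sqrt n$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorems~\ref{thm:classical} and~\ref{thm:quantum}. In regime (a) we have $\epsilon=\Theta(k^{-1/2})$, and in regime (b) we have $\epsilon=\Theta(1)$.
\end{proof}

Finally, a classical tester can estimate $\|\A_Eh\|_2^2$ separately for each $E$ in the net, by sampling pairs of points. For $n=k+1$ and $s,1/\epsilon\le\poly(k)$, this takes $2^{O(k\log k)}$ queries. So the exponent in Theorem~\ref{thm:main}(a) is optimal in that dimension up to a factor $O(\log k)$.

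\end{document}
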